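\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Fs}{\mathcal{F}_{\rm star}}
\newcommand{\Fq}{\mathcal{F}_{\rm qc}}
\newcommand{\Fo}{\mathcal{F}_{\rm ort}}
\newcommand{\ind}{\mathbf{I}}

\begin{document}
\title{Star-unimodality removes one dimension in sequential gradient-free minimization of derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a partial derivative of order $k<\beta$ of a $\beta$-H\"older function on $[0,1]^d$ from $T$ noisy function values. Under smoothness alone, the minimax simple regret is $T^{-(\beta-k)/(2\beta+d)}$ up to logarithms, whether or not the design is sequential. We add the assumption that the derivative is star-unimodal, that is, nondecreasing along rays from an unknown minimizer. No growth condition is imposed. For every $k\ge2$, the minimax rate becomes exactly $T^{-(\beta-k)/(2\beta+d-1)}$. For $k=1$ it is $(\log T/T)^{(\beta-1)/(2\beta+d-1)}$, up to a power of $\log\log T$. There is no polynomial gain for $k=0$, nor for passive designs. If the derivative is orthounimodal and involves $m$ distinct coordinates, then $d-1$ is replaced by $d-m$ in the exponent. The upper bounds assume known smoothness and centered noise of bounded variance. The lower bounds hold, in particular, for Gaussian noise.
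\end{abstract}

\section{Introduction}

A learner interacts with an unknown function $f:[0,1]^d\to\R$ for $T$ rounds. In round $i$ it selects a point $X_i$, using the earlier data, and receives
\begin{equation}\label{model}
Y_i=f(X_i)+\xi_i,
\end{equation}
where $\xi_i$ is noise. It then reports a point $\hat z_i$. The target is a partial derivative $g=f^{(\alpha)}$ of order $k=\alpha_1+\dots+\alpha_d$, with minimum value $g_*$. The simple regret is $\E_f[g(\hat z_T)]-g_*$, and the cumulative regret is the sum of the simple regrets over the $T$ rounds.

Paquier, Tsybakov, Portier and Kalan \cite{PTPK} studied this problem for $\beta$-H\"older functions. They showed that i.i.d.\ uniform queries give simple regret of order $(\log T/T)^{(\beta-k)/(2\beta+d)}$, and concluded that sequential designs are of no use when only smoothness is known.\footnote{We use this conclusion only for the power of $T$, for which it follows from Lemma~\ref{lem:test} below. The proof of the logarithmic factor in \cite[Theorem 3]{PTPK} bounds $\sum_j\E_{f_j}[f_j^2(X_i)]$ by $\max_{x,j}f_j^2(x)$. That step is not justified when the law of $X_i$ depends on $j$.} This raises the question of how much more must be known for sequential designs to improve the exponent.

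Known improvements rest on convexity or on quantitative growth conditions. For $k=0$ these include convexity \cite{AFHKR,CRTA}, strong convexity and the Polyak--\L ojasiewicz condition \cite{PT,ACPT}, and bounds on the volume of level sets \cite{WBS}. Strongly convex derivatives are treated in \cite{ALT}, which together with \cite{PTPK} is the closest earlier work. The classical qualitative assumption of stochastic approximation is unimodality. It goes back to \cite{KW,Blum} for $k=0$ and to \cite{Burk} for inflection points. Unimodal bandits \cite{YM,CPF} concern $k=0$, and S-shaped regression under passive design is studied in \cite{FCHCS}. We are not aware of earlier minimax rates for the sequential minimization of a derivative that is only smooth and unimodal.

One might expect unimodality alone to be useless in the minimax sense. A flat function with one narrow dip is unimodal, and for $k=0$ such functions are the least favorable ones. We show that derivatives behave differently. Our contributions are the following, for all $d\ge1$ and $\beta>k$, under Assumptions 1 and 2 below on the noise.

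\begin{itemize}
\item If $g$ is star-unimodal and $k\ge2$, the minimax simple regret is of exact order $T^{-(\beta-k)/(2\beta+d-1)}$. For $k=1$ the exponent is the same and a logarithm is unavoidable: $T$ is replaced by $T/\log T$ in the lower bound and by $T/(\log T\log\log T)$ in the upper bound. The cumulative rates are $T$ times larger.
\item The gain needs both differentiation and sequential design. For $k=0$, and for passive designs with any $k$, the regret on the same class is at least of order $T^{-(\beta-k)/(2\beta+d)}$.
\item If $g$ is quasi-convex and exactly one coordinate is differentiated, the optimal exponent is again $(\beta-k)/(2\beta+d-1)$.
\item If $g$ is orthounimodal and $m\ge1$ distinct coordinates are differentiated, the optimal exponent is $(\beta-k)/(2\beta+d-m)$. It thus depends on the multi-index and not only on its order.
\end{itemize}

The mechanism is as follows. A derivative of a compactly supported function has integral zero. A narrow dip in $g$ therefore changes $f$ far from the dip, unless it is offset by a nearby rise. Star-unimodality allows such a rise only where $g$ already has a slope. The points that could be the mode form a convex set, and $g$ is flat on it. So the dip can hide only near the boundary of that set, which has dimension $d-1$. The difficulty is to exploit this when slopes may be arbitrarily small, the convex set may be arbitrarily thin, and $g$ need not be unimodal on lines that miss its minimizer.

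Sequential design is also known to save one dimension in the estimation of boundary fragments \cite{Kor,CWN}. There the hypersurface is a discontinuity built into the model, while here it comes from the shape constraint. Our elimination rule is related to the use of blurred values to find cuts for star-convex functions in \cite{LV}.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:up} presents the algorithm and the upper bound for star-unimodal derivatives. Section~\ref{sec:ort} treats orthounimodal derivatives, and Section~\ref{sec:low} gives the lower bounds. The proofs are in the appendices.

\section{Definitions and notation}\label{sec:def}

Let $\ell$ be the largest integer strictly less than $\beta$. We write $|\cdot|$ for the Euclidean norm of a vector and for the order of a multi-index. We use the H\"older class of \cite{PTPK}.

\begin{Definition}
$\Sigma(\beta,L)$ consists of the $\ell$ times continuously differentiable $f:[0,1]^d\to\R$ with
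\[
\max_{|\gamma|\le\ell}\sup_x|f^{(\gamma)}(x)|+\max_{|\gamma|=\ell}\sup_{x\ne x'}\frac{|f^{(\gamma)}(x)-f^{(\gamma)}(x')|}{|x-x'|^{\beta-\ell}}\le L .
\]
\end{Definition}

Let $H_{z,\lambda}(x)=z+\lambda(x-z)$ be the homothety with center $z$ and ratio $\lambda$. For background on multivariate unimodality, see \cite{DJ}.

\begin{Definition}
A function $g$ on $[0,1]^d$ is \emph{star-unimodal} with mode $x^*\in[0,1]^d$ if $g(H_{x^*,\lambda}(x))\le g(x)$ for all $x$ and all $\lambda\in[0,1]$. It is \emph{orthounimodal} if this remains true when each coordinate has its own ratio $\lambda_i\in[0,1]$. It is \emph{quasi-convex} if its sublevel sets are convex.
\end{Definition}

For differentiable $g$, star-unimodality means $\langle\nabla g(x),x-x^*\rangle\ge0$. Fix $\alpha$ with $k=|\alpha|\le\ell$, and put $s=\beta-k$. Let $\Fs$, $\Fo$ and $\Fq$ be the sets of $f\in\Sigma(\beta,L)$ for which $f^{(\alpha)}$ has the respective property. Then $\Fo\cup\Fq\subset\Fs$, and the three classes coincide when $d=1$.

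Let $m$ be the number of nonzero entries of $\alpha$. We place these coordinates first and write
\[
x=(t,y)\in[0,1]^m\times[0,1]^{d-m},\qquad x^*=(t^*,y^*).
\]
A \emph{cell} of side $h=2^{-J}$ is a closed dyadic cube of that side in $[0,1]^d$.

We denote by $R^S_T(\F)$ and $R^*_T(\F)$ the minimax simple and cumulative regrets on $\F$ over all randomized sequential strategies. Reporting $\hat z_i$ for a uniformly chosen $i$ shows that
\begin{equation}\label{eq:cum}
R^*_T(\F)\ge T\,R^S_T(\F).
\end{equation}
We denote by $R^P_T(\F)$ the minimax simple regret over passive designs. In these, $X_1,\dots,X_T$ are chosen, possibly at random, before any response is seen. The positive constants $c,C$ may depend on $d,\beta,L,\alpha$ and the noise parameters, and may vary between occurrences. The learner knows these parameters.

\section{Upper bound}\label{sec:up}

In this section $k\ge1$, and the noise satisfies the following condition.
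\begin{description}
\item[Assumption 1] Conditionally on the past and on $X_i$, the noise $\xi_i$ has mean zero and variance at most $\sigma^2$.
\end{description}
All guarantees for a subroutine hold conditionally on what happened before it was called.

\subsection{Mean values on patches}

Fix $h=2^{-J}$ with $J\ge2$. Let $Q$ be a closed dyadic cube of side $h$ in $[0,1]^{d-m}$, and let $Q^+$ be the concentric cube of side $3h$. We call $Q$ \emph{interior} if $Q^+\subset[0,1]^{d-m}$, and we assume in this subsection that it is. If $m=d$, the variable $y$ is absent and there is a single interior $Q$.

Let $V$ be the average of $2k+2$ independent vectors, each uniform on $[-1,1]^m$. A \emph{patch} of radius $r$ is an affine map $\mu$ of the following form, and $M(\mu)$ is its mean value:
\[
\mu(v)=(t_0+rv,\ y_0+\Theta v),\quad v\in[-1,1]^m,\qquad M(\mu)=\E\,g(\mu(V)).
\]
Here $\Theta$ is a $(d-m)\times m$ matrix. Let $\rho\in\{h,2h,4h,\dots,1\}$ and let $W\subset[0,1]^m$ be convex. We denote by $\M(W,\rho)$ the set of patches with radius in $[\rho/2,\rho]$ and image in $W\times Q^+$.

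Integration by parts makes the means of large patches cheap to estimate.

\begin{Proposition}\label{prop:est}
Let $f\in\Sigma(\beta,L)$. There is a constant $C_1$ such that the following hold with $\delta_\rho=C_1h^s(h/\rho)^m$.
\begin{itemize}
\item[(a)] There is a function $\tilde M$ on $\M([0,1]^m,\rho)$ with $|\tilde M-M|\le\delta_\rho/2$ which, for fixed $(t_0,r,\Theta)$, is a polynomial of degree at most $\ell$ in $y_0$.
\item[(b)] Let $W$ be a cube of side at most $K\rho$, where $K\ge1$, and let $0<p\le1/2$. From
\[
CK^{4m}h^{-2\beta}(h/\rho)^{2(k-m)}\log(1/p)
\]
queries one can construct $\hat M$ such that $|\hat M-M|\le\delta_\rho$ on all of $\M(W,\rho)$ with probability at least $1-p$.
\end{itemize}
\end{Proposition}

Contracting a patch towards the mode cannot increase its mean. We measure the evidence against a candidate mode $z\in[0,1]^m\times Q$ by its \emph{defect}
\begin{equation}\label{eq:defect}
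\Delta_{W,\rho}(z)=\sup\big\{M(H_{z,\lambda}\circ\mu)-M(\mu):\ \lambda\in[1/2,1],\ \ \mu,\,H_{z,\lambda}\circ\mu\in\M(W,\rho)\big\},
\end{equation}
with $\sup\emptyset=0$. The defect is nonnegative. The next proposition is the main step. It says that if the mode is surrounded by points of small defect, then some large patch is nearly optimal.

\begin{Proposition}\label{prop:dich}
Let $f\in\Fs$, $y^*\in Q$, $K\ge1$, and $W^*=\{t\in[0,1]^m:|t-t^*|\le K\rho\}$. At least one of the following holds, with constants $C$ and $A_0\ge1$ that do not depend on $h,\rho,K$.
\begin{itemize}
\item[(a)] Some $\mu\in\M(W^*,\rho)$ satisfies $M(\mu)\le g_*+Ch^s$.
\item[(b)] There is a unit vector $\nu\in\R^m$ such that every $z=(t,y)\in[0,1]^m\times Q$ with $\Delta_{W^*,\rho}(z)\le4\delta_\rho$ satisfies
\[
\langle\nu,t-t^*\rangle\le A_0\big(\rho+|t-t^*|/K\big).
\]
\end{itemize}
\end{Proposition}

\subsection{The algorithm and its regret}

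The algorithm cuts the domain into parallel columns. In each column it follows the two ends of the set of points of small defect, at finer and finer scales. The direction of the columns is random, so that it is unlikely to be nearly orthogonal to the vectors $\nu$ of Proposition~\ref{prop:dich}.

Put $\rho_j=2^jh$ and $p_j=(1+j)^{-2}/40$. For a large constant $A$, put $K_j=A$ if $m=1$, and $K_j=A(1+j)^2$ if $m\ge2$. Draw $u$ uniformly from $[0,1]^{m-1}$ and let $\pi(t)=(t_2,\dots,t_m)-t_1u$. A \emph{column} of level $j$ is the preimage in $[0,1]^m$, under $\pi$, of a closed dyadic cube of side $\rho_j$ in $[-1,1]^{m-1}$. Each column of level $j<J$ has a parent of level $j+1$. If $m=1$, the only column at each level is $[0,1]$.

For every interior $Q$, for $j=J,J-1,\dots,0$, and for every column $D$ of level $j$, do the following.
\begin{enumerate}\item Let $[a,b]$ be the interval assigned to the parent of $D$, or $[0,1]$ if $j=J$. For $e\in\{a,b\}$, choose a cube $W_e\subset[0,1]^m$ of side at most $CK_j\rho_j$ that contains all points of $[0,1]^m$ within distance $K_j\rho_j$ of $\{t\in D:|t_1-e|\le K_{j+1}\rho_{j+1}\}$.
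\item Estimate $M$ on each $\M(W_e,\rho_j)$ by Proposition~\ref{prop:est}, with $p=p_j$. Let $\hat\Delta_e$ be the defect \eqref{eq:defect} computed from $\hat M$.
\item Retain the points $z=(t,y)\in D\times Q$ with $\max(\hat\Delta_a(z),\hat\Delta_b(z))\le2\delta_{\rho_j}$. Assign to $D$ the smallest closed interval that contains their coordinates $t_1$, or $[a,b]$ if no point is retained.
\end{enumerate}
The output is a list of cells of side $h$. It contains all cells in $[0,1]^m\times Q$ for non-interior $Q$. For every interior $Q$ and every column $D$ of level $0$, with interval $[a,b]$, it also contains:
\begin{itemize}
\item the cells that meet $\{t\in D:\min(|t_1-a|,|t_1-b|)\le K_0h\}\times Q$;
\item a cell containing a random draw of $\hat\mu(V)$, where $\hat\mu$ has the smallest estimated mean among the patches, if any, examined for $D$ and its ancestors.
\end{itemize}

\begin{Proposition}\label{prop:list}
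The list has at most $Ch^{1-d}$ cells. The number of queries is at most $Ch^{-(2\beta+d-1)}$ if $k\ge2$, and at most $J\log J$ times this if $k=1$. If $f\in\Fs$, then with probability at least $1/2$ some listed cell contains a point where $g\le g_*+Ch^s$.
\end{Proposition}

We run this procedure for $h=1/4,1/8,\dots$ and choose among the listed cells by successive halving. This gives the following result, proved in Appendix~\ref{app:A}.

\begin{Theorem}[Star-unimodal derivatives]\label{th:star}
Let $1\le k<\beta$ and let Assumption 1 hold. There is a strategy, not depending on $T$, such that for all $T\ge3$,
\[
\sup_{f\in\Fs}\big(\E_f[g(\hat z_T)]-g_*\big)\le C\Big(\frac{\Lambda_T}{T}\Big)^{\frac{\beta-k}{2\beta+d-1}},
\qquad
\Lambda_T=\begin{cases}1,&k\ge2,\\ \log T\log\log T,&k=1.\end{cases}
\]
Its cumulative regret is at most $T$ times the same bound.
\end{Theorem}

The theorem counts queries. We do not analyze the running time.

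\section{Orthounimodal derivatives}\label{sec:ort}

Orthounimodality survives when some of the variables are integrated out. Integration over a differentiated variable also costs only a constant factor in queries. This allows the differentiated coordinates to be found one at a time.

\begin{Theorem}[Orthounimodal derivatives]\label{th:ort}
Let $1\le k<\beta$ and let Assumption 1 hold. There is a strategy, not depending on $T$, such that for all $T\ge3$,
\[
\sup_{f\in\Fo}\big(\E_f[g(\hat z_T)]-g_*\big)\le C\Big(\frac{\Lambda'_T}{T}\Big)^{\frac{\beta-k}{2\beta+d-m}} .
\]
Here $\Lambda'_T=\log T\log\log T$ if $m=d$ and $\min_i\alpha_i=1$, and $\Lambda'_T=1$ otherwise. The cumulative regret is at most $T$ times the same bound.
\end{Theorem}

The proof is in Appendix~\ref{app:C}. As an example, let $Z_1,Z_2,\dots$ be unobserved i.i.d.\ points in $[0,1]^d$ with density $q$, where $-q$ is orthounimodal. Suppose that their distribution function is $\beta$-H\"older with $\beta>d$, and that round $i$ reveals only whether $Z_i\le X_i$ coordinatewise. This is model \eqref{model} with $\alpha=(1,\dots,1)$, after a change of sign. Theorem~\ref{th:ort} finds a point where $q$ is within $T^{-(\beta-d)/(2\beta)}$ of its maximum in expectation, up to logarithms. Smoothness alone gives $T^{-(\beta-d)/(2\beta+d)}$.

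\section{Lower bound}\label{sec:low}

We use the noise condition of \cite{PT,PTPK}, which Gaussian noise satisfies.
\begin{description}
\item[Assumption 2] The $\xi_i$ are i.i.d., and each is independent of the past and of $X_i$. There are $I_0,v_0>0$ such that the Kullback--Leibler divergence between the laws of $\xi_1$ and $\xi_1+v$ is at most $I_0v^2$ for $|v|\le v_0$.
\end{description}

\begin{Theorem}[Lower bounds]\label{th:low}
Let $0\le k<\beta$, $s=\beta-k$, and let Assumption 2 hold. The following hold for all $T$ large enough.
\begin{itemize}
\item[(i)] If $k\ge1$, then $R^S_T(\Fs)\ge c\,T^{-s/(2\beta+d-1)}$. If $k=1$, then $T$ can be replaced by $T/\log T$ on the right.
\item[(ii)] If $k\ge1$, then $R^P_T(\Fs)\ge c\,T^{-s/(2\beta+d)}$.
\item[(iii)] For every $k\ge0$, $R^S_T(\Fo\cap\Fq)\ge c\,T^{-s/(2\beta+d-m)}$. If $m=d$ and $\min_i\alpha_i=1$, then $T$ can be replaced by $T/\log T$ on the right.
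\item[(iv)] If $k\ge1$, $d\ge2$ and $s>2$, then, with $\eta=(d+1)/(2s+d-3)$,
\[
R^S_T(\Fq)\ge c\,T^{-\frac{s+k\eta}{2\beta+(d-1)(1-\eta)}} .
\]
\end{itemize}
\end{Theorem}

The proof is in Appendix~\ref{app:B}. By \eqref{eq:cum}, the sequential bounds extend to the cumulative regret.

Parts (i) and (iii) match Theorems~\ref{th:star} and~\ref{th:ort} up to constants whenever $\Lambda_T=1$ and $\Lambda_T'=1$, respectively. In the remaining cases they match up to a power of $\log\log T$, and we leave that gap open. Part (ii) shows that passive designs lose a power of $T$ on $\Fs$. Part (iii) with $k=0$ shows that none of the three shape constraints improves the exponent for minimizing $f$ itself.

For quasi-convex derivatives with $m=1$, Theorem~\ref{th:star} and part (iii) determine the exponent, and they give the exact rate when $k\ge2$. For quasi-convex mixed derivatives we do not determine the exponent. For fixed $d$ and $k$, however, the exponent in (iv) equals $s/(2\beta+d')$ with $d'=d-1-O(1/\beta)$ as $\beta\to\infty$. So for very smooth functions, quasi-convexity gains little more than star-unimodality does.

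\appendix

\section{Proof of the upper bound (Theorem \ref{th:star})}\label{app:A}

The density of $V$ is $\varphi(v)=\prod_i\varphi_1(v_i)$, where $\varphi_1$ is a B-spline. The function $\varphi_1$ is even, nonincreasing on $[0,\infty)$, positive exactly on $(-1,1)$, and $2k\ge k+1$ times continuously differentiable.

A uniform variable $U$ on $[-1,1]$ has the same law as $(U+\epsilon)/2$, where $\epsilon$ is an independent random sign. This gives the classical refinement identity
\begin{equation}\label{eq:refine}
V\overset{d}{=}(V+S)/2,
\end{equation}
where $S$ is an independent average of $2k+2$ uniform sign vectors. Note that $\Pb(S=0)>0$.

\subsection*{Proof of Proposition \ref{prop:est}}

The columns $\Theta_i$ of $\Theta$ have norm at most $Ch$, because the patch lies in $[0,1]^m\times Q^+$. Put $\mathsf D_i=\langle\Theta_i,\nabla_y\rangle$. For any $C^1$ function $F$,
\[
r\,(\partial_{t_i}F)\circ\mu=\partial_{v_i}(F\circ\mu)-(\mathsf D_iF)\circ\mu .
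\]
We apply this $k$ times and integrate by parts, viewing $\alpha$ as an element of $\mathbb N^m$:
\begin{equation}\label{eq:ibp}
M(\mu)=(-r)^{-k}\sum_{\gamma\le\alpha}\binom{\alpha}{\gamma}\int\varphi^{(\gamma)}(v)\,(\mathsf D^{\alpha-\gamma}f)(\mu(v))\,dv .
\end{equation}

\emph{Part (a).} Take a fixed unisolvent set of nodes for polynomials of degree $\ell$, and scale it to nodes $y_l\in Q$ with Lagrange polynomials $P_l$. Let $\tilde f(t,y)=\sum_lf(t,y_l)P_l(y)$. Interpolation reproduces Taylor polynomials. Hence, for $y\in Q^+$ and $|\gamma|\le\ell$,
\[
|\partial_y^\gamma P_l|\le Ch^{-|\gamma|},\qquad|\partial_y^\gamma(f-\tilde f)|\le Ch^{\beta-|\gamma|}.
\]
Define $\tilde M$ by \eqref{eq:ibp} with $\tilde f$ in place of $f$. It is a polynomial of degree at most $\ell$ in $y_0$. Since $k\ge m$,
\[
|\tilde M-M|\le Ch^\beta\rho^{-k}=Ch^s(h/\rho)^k\le\delta_\rho/2
\]
for $C_1$ large enough.

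\emph{Part (b).} We can write $\tilde M(\mu)=\sum_l\int\psi_{l,\mu}(t)f(t,y_l)\,dt$. The functions $\psi_{l,\mu}$ are known, are supported in $W$, and satisfy $|\partial_1\cdots\partial_m\psi_{l,\mu}|\le C\rho^{-k-2m}$. Therefore
\[
\tilde M(\mu)=(-1)^m\sum_l\int_W(\partial_1\cdots\partial_m\psi_{l,\mu})\,G_l,\qquad
G_l(t)=\int_Wf(t',y_l)\ind\{t'\le t\}\,dt',
\]
where $t'\le t$ is understood coordinatewise.

For each $l$, query $n$ points $(t^{(i)},y_l)$ with $t^{(i)}$ independent and uniform on $W$. Put
\[
\hat G_l(t)=\frac{\mathrm{vol}(W)}{n}\sum_iY_i\,\ind\{t^{(i)}\le t\}.
\]
By Assumption 1, $\E|\hat G_l(t)-G_l(t)|\le C\,\mathrm{vol}(W)n^{-1/2}$. Substituting $\hat G_l$ for $G_l$ gives an estimator with
\[
\E\sup_\mu|\hat M(\mu)-\tilde M(\mu)|\le CK^{2m}\rho^{-k}n^{-1/2}.
\]
This is at most $\delta_\rho/8$ for $n$ of order $K^{4m}h^{-2\beta}(h/\rho)^{2(k-m)}$, a quantity that is at least $1$. Then $\sup_\mu|\hat M-M|\le\delta_\rho$ with probability at least $3/4$.

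Finally, repeat $C\log(1/p)$ times and take the pointwise median. By the Azuma--Hoeffding inequality, a majority of the repetitions are uniformly accurate with probability at least $1-p$. In that case so is the median. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:dich}}

Write $\Delta=\Delta_{W^*,\rho}$, $\delta=\delta_\rho$, $\M=\M(W^*,\rho)$ and $B=W^*\times Q^+$. By star-unimodality, $\Delta(x^*)=0$.

\emph{Subadditivity of the defect.} We claim that
\begin{equation}\label{eq:sub}
\Delta\big((1-\theta)z_1+\theta z_2\big)\le\Delta(z_1)+\Delta(z_2)\qquad\text{if }\theta\in[0,1]\text{ and }z_1\in B.
\end{equation}
This is a quantitative form of the classical fact that the centers of a star-shaped set form a convex set. Let $z=(1-\theta)z_1+\theta z_2$, and suppose that $\mu$ and $H_{z,\lambda}\circ\mu$ lie in $\M$. Put $\lambda_2=1-\theta(1-\lambda)$ and $\lambda_1=\lambda/\lambda_2$. Both lie in $[\lambda,1]$, and
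\[
H_{z,\lambda}=H_{z_2,\lambda_2}\circ H_{z_1,\lambda_1}.
\]
The intermediate patch $H_{z_1,\lambda_1}\circ\mu$ lies in the convex set $B$, and its radius is between those of the other two. So it belongs to $\M$, and \eqref{eq:sub} follows.

Let $Z=\{z\in W^*\times Q:\Delta(z)\le4\delta\}$, and let $P$ be the convex hull of its projection on the $t$-coordinates. Fix a simplex $\mathsf S\supset[-2,2]^m$ and put $A_0=\max_{v\in\mathsf S}|v|$.

\emph{First case: $P$ does not contain $t^*+\rho\,\mathsf S$.} Separating $P$ from a point of this simplex gives a unit vector $\nu$ with $\langle\nu,t-t^*\rangle\le A_0\rho$ on $P$. This proves the inequality in (b) for $t\in W^*$.

Now let $\Delta(z)\le4\delta$ and $|t-t^*|>K\rho$. By \eqref{eq:sub} with $z_1=x^*$, the point $H_{x^*,\lambda}(z)$ with $\lambda=K\rho/|t-t^*|$ belongs to $Z$. Hence $\langle\nu,t-t^*\rangle\le A_0|t-t^*|/K$, and (b) holds.

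\emph{Second case: $P\supset t^*+\rho\,\mathsf S$.} We prove (a) in three steps.

\emph{Step 1: a family of parallel patches.} By Carath\'eodory's theorem, each vertex of $t^*+\rho\,\mathsf S$ is the projection of a convex combination $z_i$ of at most $m+1$ points of $Z$. By \eqref{eq:sub}, the defect is at most $4(m+1)^2\delta$ on the convex hull $\mathcal C$ of $z_0,\dots,z_m$ and $x^*$.

Let $\mu_0(v)=(t^*+\rho v,\,y_0+\Theta v)$ be the affine map that sends the vertices of $\mathsf S$ to the $z_i$. Its $y$-component lies in $Q$ for $v\in\mathsf S$. For $\omega\in[0,1]$, define the parallel patches
\[
\mu_\omega(v)=\big(t^*+\rho v,\ (1-\omega)y_0+\omega y^*+\Theta v\big),\qquad v\in[-1,1]^m .
\]
They belong to $\M$, since $P\subset W^*$ and $\|\Theta v\|_\infty\le h$. The patch $\mu_1$ is centered at $x^*$. For $\omega\le1/2$ and $v\in[-1,1]^m$,
\[
\mu_\omega(v)=\omega x^*+(1-\omega)\,\mu_0\big(v/(1-\omega)\big)\in\mathcal C .
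\]

\emph{Step 2: flatness.} For $b\in[-1,1]^m$, put
\[
e_\omega(b)=\E\,g(\mu_\omega(V))-\E\,g\big(\mu_\omega((V+b)/2)\big).
\]
The second term is the mean of the patch $H_{\mu_\omega(b),1/2}\circ\mu_\omega$, which lies in $\M$. For $\omega\le1/2$ the center $\mu_\omega(b)$ lies in $\mathcal C$, so $e_\omega(b)\ge-C\delta$. On the other hand, $\E\,e_\omega(S)=0$ by \eqref{eq:refine}. Since $\Pb(S=0)>0$, we get $|e_\omega(0)|\le C\delta$ for $\omega\in[0,1/2]$.

By Proposition~\ref{prop:est}(a), the function $\omega\mapsto e_\omega(0)$ is within $\delta$ of a polynomial of degree at most $\ell$ on $[0,1]$. All norms on these polynomials are equivalent, so $|e_1(0)|\le C\delta$.

\emph{Step 3: there is no dip at the mode.} For $w\in[-\rho,\rho]^m$, let $G(w)=g(\mu_1(w/\rho))-g_*$. Then $G(0)=0$, and $G(w)\ge G(w/2)$ by star-unimodality. For $r\le\rho$ we have $\varphi(w/r)\le\varphi(w/\rho)$, so
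\begin{equation}\label{eq:dyad}
\E[G(rV)-G(rV/2)]\le(\rho/r)^m\,e_1(0)\le Ch^s(h/r)^m .
\end{equation}
Summing over $r=2h,4h,\dots,\rho$ gives $\E\,G(\rho V)\le\E\,G(hV)+Ch^s$.

The affine map $w\mapsto\mu_1(w/\rho)$ has bounded linear part. By Taylor's formula, $|G(hv)-q(v)|\le Ch^s$ on $[-1,1]^m$ for a polynomial $q$ of degree at most $\ell$ with $q(0)=0$. The integrand in \eqref{eq:dyad} is nonnegative, so the case $r=h$ gives
\[
\E|q(V)-q(V/2)|\le Ch^s .
\]
The left side is a norm on the polynomials of degree at most $\ell$ that vanish at $0$. Hence $|q|\le Ch^s$ on $[-1,1]^m$, and $\E\,G(hV)\le Ch^s$. We conclude that $M(\mu_1)-g_*=\E\,G(\rho V)\le Ch^s$. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:list}}

\emph{Size and cost.} The non-interior $Q$ contribute $O(h^{1-d})$ cells. There are $O(h^{1-d})$ pairs of a cube $Q$ and a column of level $0$, and each contributes $O(1)$ cells.

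At level $j$ there are $O(h^{m-d}\rho_j^{1-m})$ pairs. By Proposition~\ref{prop:est}(b), the number of queries is at most
\[
Ch^{-(2\beta+d-1)}\sum_{j=0}^J2^{-j(2k-m-1)}K_j^{4m}\log(1/p_j).
\]
If $k\ge2$, then $2k-m-1\ge1$ and the sum is bounded. If $k=1$, then $m=1$, $K_j=A$, and the sum is $O(J\log J)$.

\emph{Two good events.} Fix $Q\ni y^*$. If $Q$ is not interior, a cell containing $x^*$ is listed, so assume that it is interior. Apply Proposition~\ref{prop:dich} with $\rho=\rho_j$ and $K=K_j$. For each $j$ where (a) fails, fix a vector $\nu_j$ as in (b). These vectors are not random. Put $A_1=3A_0\sqrt m$ and consider the event that
\begin{equation}\label{eq:dir}
|\langle\nu_j,(1,u)\rangle|\ge2A_1/K_j\quad\text{for all such }j .
\end{equation}
If $m=1$, it holds as soon as $A\ge2A_1$. If $m\ge2$, then $\Pb(|\langle\nu,(1,u)\rangle|\le\epsilon)\le C\epsilon$ for every unit vector $\nu$. Indeed, if $|\nu_i|\ge1/(4m)$ for some coordinate $i\ge2$, the inner product has a bounded density. Otherwise its absolute value is at least $1/2$. Thus \eqref{eq:dir} has probability at least $9/10$ for large $A$.

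Given $u$, fix a chain of columns $D_J\supset\dots\supset D_0$ that contain $t^*$. All estimates made for this chain are accurate, in the sense of Proposition~\ref{prop:est}(b), with probability at least $1-2\sum_jp_j\ge9/10$. From now on we assume both events. Since $x^*$ has zero defect, it is retained at every level of the chain.

\emph{Induction over the levels.} Say that level $j$ \emph{tracks} the mode if $t_1^*$ is within $K_j\rho_j$ of an end of the interval of $D_j$. This holds trivially for $j=J+1$, with the interval $[0,1]$.

Suppose that level $j+1$ tracks the mode. Then one of the cubes $W_a,W_b$ used for $D_j$ contains the set $W^*$ of level $j$. If alternative (a) holds at level $j$, a patch with mean at most $g_*+Ch^s$ is examined.

Otherwise, let $z=(t,y)$ be retained. Then $\Delta_{W^*,\rho_j}(z)\le4\delta_{\rho_j}$. Since $t,t^*\in D_j$, we can write $t-t^*=\tau(1,u)+e$ with $\tau=t_1-t_1^*$ and $|e|\le\sqrt m\,\rho_j$. Alternative (b) gives
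\[
\tau\,\langle\nu_j,(1,u)\rangle\le A_1\big(\rho_j+|\tau|/K_j\big).
\]
By \eqref{eq:dir}, $|\tau|\le K_j\rho_j$ whenever $\tau$ has the sign of $\langle\nu_j,(1,u)\rangle$. The interval of $D_j$ contains $t_1^*$, so level $j$ tracks the mode.

\emph{Conclusion.} If level $0$ tracks the mode, a cell containing $x^*$ is listed. If it does not, a patch with mean at most $g_*+Ch^s$ was examined along the chain. All estimation errors along the chain are at most $C_1h^s$, so $M(\hat\mu)\le g_*+C'h^s$. By Markov's inequality, $g(\hat\mu(V))\le g_*+10C'h^s$ with probability at least $9/10$. The total failure probability is at most $3/10$. \hfill$\square$

\subsection*{Proof of Theorem \ref{th:star}}

We need a version of median elimination \cite{EMM}. It uses no shape constraint and also holds for $k=0$.

\begin{Lemma}\label{lem:sel}
Let $f\in\Sigma(\beta,L)$, and let $U$ be a given union of $N$ cells of side $h$. With $CNh^{-2\beta}$ queries one can find $\hat z$ with $\E\,g(\hat z)\le\min_Ug+Ch^s$.
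\end{Lemma}

\begin{proof}
For a cell $B$, let $g_B$ be the $\alpha$-derivative of the polynomial of degree $\ell$ that interpolates $f$ at a fixed unisolvent set scaled to $B$. Then $|g_B-g|\le Ch^s$ on $B$. Averaging $n$ queries at each node gives $\hat g_B$ with $\E\sup_B|\hat g_B-g_B|\le Ch^{-k}n^{-1/2}$.

In round $i=0,1,\dots$, estimate $v_B=\min_Bg_B$ for each surviving cell, with $n=\lceil(3/2)^ih^{-2\beta}\rceil$. Keep the half with the smallest estimates, rounding up. When one cell remains, output a minimizer of a fresh $\hat g_B$ with $n=\lceil h^{-2\beta}\rceil$. The total cost is $O(Nh^{-2\beta})$.

In each round, the smallest surviving $v_B$ increases by at most the absolute error for the best cell plus the average absolute error over the kept cells. The latter is at most twice the average over all cells of the round. So the expected increase in round $i$ is at most $C(2/3)^{i/2}h^s$, which is summable.
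\end{proof}

For $h=1/4,1/8,\dots$, run the procedure of Proposition~\ref{prop:list} $\lceil s+1\rceil$ times. Apply Lemma~\ref{lem:sel} to all listed cells, together with a cell containing the output of the previous stage. The expected regret $r(h)$ of the output of stage $h$ then satisfies
\[
r(h)\le Ch^s+2^{-s-1}r(2h).
\]
Starting from an arbitrary point, with $r(1/2)\le2L$, induction gives $r(h)\le C'h^s$.

At each time, report the output of the last completed stage. The stage costs grow geometrically, so at time $T$ that stage has $h^{2\beta+d-1}\le C\Lambda_T/T$. This proves the bound on the simple regret. The exponent is less than $1$, so summing over time gives the bound on the cumulative regret. \hfill$\square$

\section{Proof of the lower bound (Theorem \ref{th:low})}\label{app:B}

We use the standard change of measure for sequential designs, in which all expectations are taken under one reference function.

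\begin{Lemma}\label{lem:test}
Let $f_1,\dots,f_N\in\F$ with $N\ge2$, and let $f_0$ satisfy $|f_j-f_0|\le v_0$. Suppose that there are disjoint sets $U_j$ such that $f_j^{(\alpha)}\ge\min f_j^{(\alpha)}+\epsilon$ outside $U_j$. If a strategy satisfies
\[
\frac{I_0}{N}\sum_{i=1}^T\E_{f_0}\sum_{j=1}^N(f_j-f_0)^2(X_i)\le\frac18,
\]
then its simple regret is at least $\epsilon/4$ for some $f_j$.
\end{Lemma}

\begin{proof}
By the chain rule, the left side bounds the average of $\mathrm{KL}(\Pb_{f_0},\Pb_{f_j})$. The inequalities of Pinsker and Jensen give $N^{-1}\sum_j\Pb_{f_j}(\hat z_T\in U_j)\le1/N+1/4\le3/4$.
\end{proof}

In particular, if $\sum_j(f_j-f_0)^2\le Ch^{2\beta}$ everywhere and $h$ is small, the lemma applies to all strategies as soon as
\begin{equation}\label{eq:budget}
Th^{2\beta}\le cN .
\end{equation}

Below, $h$ is small and $c_0$ is a small constant. We write $\bar x=x_1+\dots+x_d$ and use the following functions.
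\begin{itemize}
\item $\phi(u)=\exp\big(1-1/(1-u^2)\big)\ind\{|u|<1\}$, which is smooth, even and log-concave.
\item $\Phi_a$ is the $a$-fold integral of $\phi$ from $-\infty$, with $\Phi_0=\phi$.
\item $\chi$ is smooth, equals $1$ on $(-\infty,d+1]$, and equals $0$ on $[d+2,\infty)$.
\end{itemize}
A function lies in $\Sigma(\beta,L)$ if, for a small enough $c$, its derivatives of order $i\in\{\ell,\ell+1\}$ are bounded by $ch^{\beta-i}$ and those of lower order by $c$. This criterion covers every function below, except $f_0$ in part (iv).

\paragraph{Dips along a slanted wall: parts (i) and (ii).}
Fix $x_0\in[1/4,3/4]^d$ and put $w=(x-x_0)/h$. For $z\in3\mathbb Z^d$ with $\bar z\in\{-3,0\}$, let
\[
\psi_z(w)=\chi(\bar w)\prod_{i=1}^d\Phi_{\alpha_i}(w_i-z_i).
\]
This function is supported in the simplex $\{w_i\ge z_i-1\text{ for all }i,\ \bar w\le d+2\}$, which has bounded diameter. Up to translation there are only two such functions. Moreover,
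\[
\psi_z^{(\alpha)}(w)=\prod_i\phi(w_i-z_i)+\zeta_z(w),
\]
where $\zeta_z$ is supported in the part of the simplex with $\bar w\in[d+1,d+2]$.

Let $B$ be smooth and nondecreasing, zero on $(-\infty,d]$ and constant on $[d+3,\infty)$. Choose it so that on $[d+1,d+2]$ its derivative exceeds $\sup_{z,w}|\langle\nabla\zeta_z(w),w-z\rangle|$. Let $B_k$ be its $k$-fold integral from $-\infty$, and put
\[
f_0=c_0h^\beta B_k(\bar w),\qquad f_z=f_0-c_0h^\beta\psi_z(w).
\]
The derivatives of $f_0$ of order at most $k$ are $O(c_0h^s)$ on the cube, and the derivatives of $B$ are bounded. So $f_z\in\Sigma(\beta,L)$. We have
\[
f_z^{(\alpha)}=c_0h^s\Big(B(\bar w)-\zeta_z(w)-\prod_i\phi(w_i-z_i)\Big).
\]
The product is nonincreasing along rays from $z$. The first two terms have radial derivative
\[
B'(\bar w)(\bar w-\bar z)-\langle\nabla\zeta_z(w),w-z\rangle\ge0 .
\]
Hence $f_z\in\Fs$ whenever $x_0+hz\in[0,1]^d$. The minimum of $f^{(\alpha)}_z$ is $-c_0h^s$. This derivative vanishes on the boundary of the cube $\|w-z\|_\infty\le1$, so it is nonnegative outside. These cubes are disjoint, and the supports of the $\psi_z$ have bounded overlap.

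The number of admissible $z$ is $N\ge\max(2,ch^{1-d})$. Thus \eqref{eq:budget} holds for $h=cT^{-1/(2\beta+d-1)}$, which proves the first claim of (i).

For a passive design, keep only $z=0$ and $z=(-3,0,\dots,0)$. The law of the design does not depend on $f$. By averaging, we can choose $x_0$ so that the expected number of queries in the two supports is at most $CTh^d$. Lemma~\ref{lem:test} then applies with $h=cT^{-1/(2\beta+d)}$, which proves (ii).

\paragraph{The logarithm in part (i).}
Let $k=1$, so that $g=\partial_tf$. We offset each dip by a faint conical ridge whose length $D$ can be chosen in about $\log(1/h)$ ways.

Let $D\in\{4h,8h,16h,\dots\}$ with $D\le1/2$, let $t^*=1-D$, and let $y^*$ range over a grid of mesh $3h$. Put
\[
\tau=(t-t^*)/D\le1,\qquad v=(y-y^*)/h,\qquad\Psi(v)=\prod_i\phi(v_i),
\]
with $\Psi=1$ if $d=1$. Let $\omega$ be smooth and nondecreasing, zero on $(-\infty,1/2]$, with $\int_0^1\omega=1$. Define
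\[
E(\tau,v)=\int_\tau^1\omega(r)\Psi(v/r)\,dr,\qquad
f_{D,y^*}=-c_0h^\beta\,\Phi_1\Big(\frac{t-t^*}{h}\Big)E(\tau,v).
\]
The function $E$ has bounded derivatives on $\{\tau\le1\}$, so $f_{D,y^*}\in\Sigma(\beta,L)$. Since $D\ge4h$,
\[
\partial_tf_{D,y^*}=-c_0h^{s}\phi\Big(\frac{t-t^*}{h}\Big)E(0,v)+\frac{c_0h^\beta\Phi_1(1)}{D}\,\omega(\tau)\Psi(v/\tau).
\]
Both terms are nondecreasing along rays from $x^*=(t^*,y^*)$. For the second term, this is because $v/\tau$ is constant on each ray. So $f_{D,y^*}\in\Fs$. The derivative equals $-c_0h^s$ at $x^*$ and is nonnegative outside $x^*+[-h,h]^d$. These cubes are disjoint.

Since $E(\tau,v)\le C(1-\tau)=C(1-t)/D$,
\[
|f_{D,y^*}(t,y)|\le Ch^\beta\,\frac{1-t}{D}\,\ind\{1-t\le2D\}\,\ind\{\|y-y^*\|_\infty\le h\}.
\]
Summing a geometric series over $D$ gives $\sum f_{D,y^*}^2\le Ch^{2\beta}$. We apply Lemma~\ref{lem:test} with $f_0=0$ and $N\ge ch^{1-d}\log(1/h)$. Condition \eqref{eq:budget} holds for $h=c(\log T/T)^{1/(2\beta+d-1)}$.

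\paragraph{Dips near a face: part (iii).}
Let $f_0=0$ and
\[
f_z(x)=-c_0h^\beta\prod_i\Phi_{\alpha_i}\big((x_i-z_i)/h\big).
\]
Here $z_i\in\{1-h,1-4h\}$ for $i\le m$, and $z_i$ ranges over a grid of mesh $3h$ for $i>m$. The derivative $-c_0h^s\prod_i\phi((x_i-z_i)/h)$ is orthounimodal, and it is quasi-convex by log-concavity. Within $[0,1]^d$, each $f_z$ is supported in a box with sides at most $5h$ around $z$, so $\sum_zf_z^2\le Ch^{2\beta}$. As $N\ge\max(2,ch^{m-d})$, condition \eqref{eq:budget} gives the first claim.

Now let $m=d$ and, say, $\alpha_1=1$. Let $z_1$ range over a whole grid of mesh $3h$. Since $\Phi_1$ is bounded, the $f_z$ remain in the class and satisfy $|f_z|\le Ch^\beta$. There are $N\ge c/h$ of them, and $\mathrm{KL}(\Pb_{f_z},\Pb_{f_0})\le CTh^{2\beta}$ for every strategy. Fano's inequality \cite{Tsy} bounds the average probability that $\hat z_T$ falls in the correct cube by $(CTh^{2\beta}+\log2)/\log N$. This is at most $1/2$ for $h=c(\log T/T)^{1/(2\beta)}$, which gives the second claim.

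\paragraph{Dips along a curved wall: part (iv).}
Move the origin to the center of the cube. Let $\mathbf 1=(1,\dots,1)$, let $\Pi$ be the orthogonal projection on $\mathbf 1^\perp$, and put $\varrho(x)=\bar x+|\Pi x|^2/2$. For $\theta\in\mathbf 1^\perp$, define the affine function
\[
l_\theta(x)=\langle\mathbf 1+\theta,x\rangle-|\theta|^2/2=\varrho(x)-|\theta-\Pi x|^2/2 .
\]
Put
\[
f_0=c_0\int_{|\theta|\le1/2}(\mathbf 1+\theta)^{-\alpha}\,(l_\theta)_+^\beta\,d\theta .
\]
It lies in $\Sigma(\beta,L/2)$, because $u\mapsto u_+^\beta$ is $\beta$-H\"older on bounded sets. Its derivative $g_0=f_0^{(\alpha)}$ is a positive multiple of $\int(l_\theta)_+^s\,d\theta$, so it is convex and $C^2$.

In a small fixed ball around the origin, all first partial derivatives of $\varrho$ lie in $[1/2,2]$, and $g_0=c\,\varrho_+^{s+(d-1)/2}$. The matrix $\nabla^2\varrho+\nabla\varrho\nabla\varrho^\top$ is uniformly positive definite there. Hence, in this ball,
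\begin{equation}\label{eq:hess}
\nabla^2g_0\succeq c\,\varrho_+^{s+(d-3)/2}\,I .
\end{equation}

Put $r=h^{1-\eta}$, so that $r^{s+(d-3)/2}=h^{s-2}$. Choose $N\ge cr^{1-d}$ points $z$ on the surface $\varrho=-2dh$, at mutual distance at least $r$, within the concentric ball of half the radius. Let
\[
\psi_z(x)=h^\beta(h/r)^k\,\chi\Big(\frac{\bar x-\bar z}{r}\Big)\prod_i\Phi_{\alpha_i}\Big(\frac{x_i-z_i}{h}\Big),\qquad f_z=f_0-c_1\psi_z,
\]
with $c_1$ a small constant. The support of $\psi_z$ has diameter $O(r)$, and $|\psi_z^{(\gamma)}|\le C_\gamma h^{\beta-|\gamma|}$. As before,
\[
\psi_z^{(\alpha)}=h^s(h/r)^k\prod_i\phi\big((x_i-z_i)/h\big)+\zeta_z,\qquad\|\nabla^2\zeta_z\|\le Ch^{s-2}.
\]
On the support of $\zeta_z$ we have $x_i\ge z_i-h$ for all $i$ and $\bar x-\bar z\ge(d+1)r$. So $\varrho\ge(d+1)r/2-4dh\ge r$ there. By \eqref{eq:hess}, the function $g_0-c_1\zeta_z$ is convex for small $c_1$. It vanishes on the cube $z+[-h,h]^d$, where $\varrho\le0$, so it is nonnegative everywhere.

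The sublevel sets of $f_z^{(\alpha)}$ at nonnegative levels are therefore those of this convex function. At negative levels they are those of the dip. Thus $f_z\in\Fq$. Lemma~\ref{lem:test} applies with $\epsilon=c_1h^{s+k\eta}$ when $Th^{2\beta}\le ch^{-(d-1)(1-\eta)}$, which proves (iv). \hfill$\square$

\section{Proof of Theorem \ref{th:ort} (orthounimodal derivatives)}\label{app:C}

Fix a dyadic $h\le1/4$. Let $\kappa:[0,1]\to[0,1]$ be smooth, zero near $0$ and $1$, and equal to $1$ on $[h,1-h]$, with $|\kappa^{(a)}|\le Ch^{-a}$ for $a\le k$. For $I\subset\{1,\dots,m\}$, write $\kappa_I=\prod_{i\in I}\kappa(t_i)$ and $k_I=\sum_{i\in I}\alpha_i$, and let $|I|$ be the cardinality of $I$.

\emph{Marginals can be queried.} Define a function of the remaining variables by
\[
F_I=\int f\,\prod_{i\in I}(-1)^{\alpha_i}h^{\alpha_i-1}\kappa^{(\alpha_i)}(t_i)\,dt_I .
\]
Since $\alpha_i\ge1$, each $\kappa^{(\alpha_i)}$ is supported on a set of measure at most $2h$. So the weight has bounded $L_1$ norm, and $F_I\in\Sigma(\beta,CL)$.

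One query of $f$ simulates one query of $F_I$. To do this, draw $t_I$ with density proportional to the absolute value of the weight, and multiply the response by the sign of the weight and by its $L_1$ norm. Assumption 1 then holds with variance $C(L^2+\sigma^2)$. By integration by parts, applying the remaining derivatives in $\alpha$ to $F_I$ gives
\begin{equation}\label{eq:marg}
h^{k_I-|I|}\int g\,\kappa_I\,dt_I .
\end{equation}

\emph{From integrals to suprema.} If $G\ge0$ is a function of $t_I$ that belongs to $\Sigma(s,2L)$, then
\begin{equation}\label{eq:sup}
\sup G\le C\Big(h^s+h^{-|I|}\int G\,\kappa_I\Big).
\end{equation}
Indeed, every point lies in a cube of side $2h$ that contains a cube of side $h$ on which $\kappa_I=1$. On the larger cube, $G$ is within $Ch^s$ of a polynomial of degree at most $\ell$. The supremum of this polynomial is at most $C$ times its mean absolute value on the smaller cube.

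\emph{The undifferentiated coordinates.} If $m<d$, take $I=\{1,\dots,m\}$. Apply Lemma~\ref{lem:sel}, with derivative order zero, to $F_I$ and all cells of $[0,1]^{d-m}$. With $Ch^{-(2\beta+d-m)}$ queries we obtain $\hat y$ such that $\E[F_I(\hat y)-F_I(y^*)]\le Ch^\beta$.

By orthounimodality, $g(t,\hat y)-g(t,y^*)\ge0$ for all $t$. So \eqref{eq:marg} and \eqref{eq:sup} give
\begin{equation}\label{eq:y}
\E\sup_t\big[g(t,\hat y)-g(t,y^*)\big]\le Ch^s .
\end{equation}

\emph{The differentiated coordinates.} For each $i\le m$, take $I=\{1,\dots,m\}\setminus\{i\}$. By \eqref{eq:marg}, the $\alpha_i$-th derivative of $t_i\mapsto F_I(t_i,\hat y)$ is unimodal with mode $t_i^*$. Theorem~\ref{th:star} in dimension one gives $\hat t_i$ with expected regret at most $Ch^{\beta-\alpha_i}$ for this derivative. It takes $Ch^{-2\beta}$ queries if $\alpha_i\ge2$, and $\log(1/h)\log\log(1/h)$ times as many if $\alpha_i=1$. As above, \eqref{eq:marg} and \eqref{eq:sup} give
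\begin{equation}\label{eq:t}
\E\sup_{t_I}\big[g(\hat t_i,t_I,\hat y)-g(t_i^*,t_I,\hat y)\big]\le Ch^s .
\end{equation}

Replace the coordinates of $\hat t$ by those of $t^*$ one at a time, and then replace $\hat y$ by $y^*$. By \eqref{eq:y} and \eqref{eq:t}, we get $\E\,g(\hat t,\hat y)-g_*\le Ch^s$. The total number of queries is $O(h^{-(2\beta+d-m)})$, with the extra factor $\log(1/h)\log\log(1/h)$ only if $m=d$ and $\min_i\alpha_i=1$. Running this for $h=1/4,1/8,\dots$ and always reporting the latest output proves the theorem. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{AFHKR} A. Agarwal, D. Foster, D. Hsu, S. Kakade and A. Rakhlin. Stochastic convex optimization with bandit feedback. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{ACPT} A. Akhavan, E. Chzhen, M. Pontil and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. \emph{J. Mach. Learn. Res.} 25, 2024.
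\bibitem{ALT} A. Akhavan, S. Louati and A. B. Tsybakov. Gradient-free stochastic optimization of derivatives under strong convexity. arXiv:2607.07249, 2026.
\bibitem{Blum} J. R. Blum. Multidimensional stochastic approximation methods. \emph{Ann. Math. Statist.} 25, 1954.
\bibitem{Burk} D. L. Burkholder. On a class of stochastic approximation processes. \emph{Ann. Math. Statist.} 27, 1956.
\bibitem{CRTA} A. Carpentier, C. Rouyer, A. B. Tsybakov and A. Akhavan. Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938, 2026.
\bibitem{CWN} R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. \emph{NIPS}, 2005.
\bibitem{CPF} R. Combes, A. Prouti\`ere and A. Fauquette. Unimodal bandits with continuous arms: order-optimal regret without smoothness. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 4, 2020.
\bibitem{DJ} S. Dharmadhikari and K. Joag-Dev. \emph{Unimodality, Convexity, and Applications}. Academic Press, 1988.
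\bibitem{EMM} E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{J. Mach. Learn. Res.} 7, 2006.
\bibitem{FCHCS} O. Y. Feng, Y. Chen, Q. Han, R. J. Carroll and R. J. Samworth. Nonparametric, tuning-free estimation of S-shaped functions. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem{KW} J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. \emph{Ann. Math. Statist.} 23, 1952.
\bibitem{Kor} A. Korostelev. On minimax rates of convergence in image models under sequential design. \emph{Statist. Probab. Lett.} 43, 1999.
\bibitem{LV} J. C. H. Lee and P. Valiant. Optimizing star-convex functions. \emph{FOCS}, 2016.
\bibitem{PTPK} T. Paquier, A. B. Tsybakov, F. Portier and M. M. Kalan. Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678, 2026.
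\bibitem{PT} B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.} 26, 1990.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WBS} Y. Wang, S. Balakrishnan and A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. \emph{IEEE Trans. Inform. Theory} 65, 2019.
\bibitem{YM} J. Y. Yu and S. Mannor. Unimodal bandits. \emph{ICML}, 2011.
\end{thebibliography}
\end{document}
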